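# Safety of SNPL, One Policy at a Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who selects and certifies a policy on the same data needs to know that selection has not invalidated the certificate. The main theorem of Cho, Pop, Evnine and Kallus gives this guarantee for safe noisy policy learning (SNPL), both in finite samples and asymptotically. Its proof uses the sparse vector theorem, a max-information bound, asymptotic normality of doubly robust estimators, and sup-$t$ bands. We give a direct proof that invokes none of these. Finite-sample safety follows from shifting two noise variables and applying Hölder's inequality. Asymptotic safety follows from Chebyshev's inequality. Both hold with the original constants and for all the original parameters. The theorem also asserts that the pruning step is $\epsilon$-stable. We show that this assertion is false as printed, and prove it under explicit conditions.

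**Keywords:** Safe Policy Learning, Algorithmic Stability, Selective Inference, Sparse Vector Technique

## 1 Introduction

Before deploying a policy, one often wants evidence that it will not harm any of several guardrail outcomes. SNPL [4] provides this evidence without splitting the data. It prunes the policy class to at most $\eta$ candidates by noisy thresholding, and then tests the survivors on the same sample at a reduced error level.

Theorem 1 of [4] states that the pruning is stable and the returned policy is safe. The proof there, which is the only one we know, passes through joint confidence bounds for the whole pruned set. It builds such bounds for a fixed set, cites the privacy of the sparse vector technique, and transfers coverage by a cited max-information bound.

In this work, we follow one unsafe policy at a time. The probability that it survives pruning is stable, because only two noise variables must move to keep it in the set. Its chance of being returned is therefore at most $\alpha$ times its expected share of the pruned set, and these shares sum to at most one. The asymptotic claim needs no analysis of pruning at all. Beyond elementary inequalities, we cite only Hoeffding's lemma and Bernstein's inequality.

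This route also closes a gap. The sensitivity bounds asserted in [4] can fail, and $\epsilon$-stability fails with them, so that part of the theorem cannot be proved as printed. We prove (i) both safety claims in full, (ii) corrected stability claims, and (iii) that none of the added stability conditions can simply be dropped.

**Outline.** Section 2 credits the ideas we use, and Section 3 fixes the setting. Section 4 gives three lemmas about a single bound or probability. Section 5 states the algorithm and the theorem, and Section 6 gives the counterexamples. All proofs are in the appendices.

## 2 Related Work

Our argument takes ideas from three areas: (i) algorithmic stability, (ii) multiple testing, and (iii) confidence bounds for policy values.

**Algorithmic Stability.** Shifting the threshold and the query noise is the standard analysis of the sparse vector technique [6, 11]. We apply it to the inclusion of one policy, which costs a factor $\eta$ less than the whole output. Applying bounded differences and Jensen's inequality to a log-probability is the core of the max-information bound of Dwork et al. [5, Theorem 20], which Zrnic and Jordan [15] use for post-selection inference. We stop at the moment bound and finish with Hölder's inequality, as Esposito, Gastpar and Issa [7] do for adaptive data analysis. Lampert et al. [10] also work with moments of the information density.

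**Multiple Testing.** An unsafe policy needs to be tested on only one violated guardrail, which is the intersection–union principle [3]. Splitting by the size of the selected set, and weighting each member by the reciprocal of that size, comes from false coverage rate arguments [2].

**Confidence Bounds for Policy Values.** Empirical Bernstein inequalities are due to Audibert et al. [1] and Maurer and Pontil [12]. SNPL uses a one-sided version with leading constant $3/2$, whereas the constant in [12] is $2$, so we prove the version needed. That proof follows their outline, with Hoeffding's pairing argument [9] and a square-root tail bound in the style of Okamoto [14]. The asymptotic bounds of SNPL come from cross-fitting [8] and sup-$t$ bands [13]. From that theory we use only the device of conditioning on the training folds.

## 3 Problem Setup and Preliminaries

The sample $O=(O_1,\dots,O_n)$, $n\ge2$, consists of i.i.d. triples $(X,A,Y)\in\mathcal X\times[K]\times[0,1]^{d_Y}$. The propensities are known and satisfy $e(a,x)\ge c>0$. Write $\mu_j(a,x)=\mathbb E[Y_j\mid A=a,X=x]$. The policy class $\Pi$ is finite and contains a baseline $\pi_0$. Policy values are $V_j(\pi)=\mathbb E\sum_a\pi(a,X)\mu_j(a,X)$.

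### 3.1 Problem Statement

Let $\mathcal S$ be a set of $s\ge1$ guardrails with weights $w_j\le0$, and let $\alpha\in(0,1)$. Put
$$D_j(\pi)=V_j(\pi)-(1+w_j)V_j(\pi_0).$$
Call $\pi$ *unsafe* if $D_j(\pi)<0$ for some $j\in\mathcal S$. The baseline is never unsafe.

**Definition 1 (Safety [4]).** An algorithm is $(\mathcal S,\alpha,w)$-*safe* if, for each $n$, it returns an unsafe policy with probability at most $\alpha$. It is *asymptotically safe* if the limit superior of this probability is at most $\alpha$, with the distribution and $\Pi$ fixed.

Given $\epsilon>0$, SNPL tests at the level
$$\alpha'=(\alpha-\delta)\exp\!\Big(-\tfrac n2\epsilon^2-\epsilon\sqrt{\tfrac n2\log\tfrac2\delta}\Big).\tag{1}$$
It chooses $\delta\in(0,\alpha)$ to maximize $\alpha'$. Our results hold for every such $\delta$.

## 4 Confidence Bounds for a Single Policy

Both variants of SNPL average the summands
$$d_j(O_i,\pi)=\sum_a\big(\pi(a,X_i)-(1+w_j)\pi_0(a,X_i)\big)\,\psi_{ja}(O_i),$$
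where
$$\psi_{ja}(X,A,Y)=\hat\mu_j(a,X)+\frac{\mathbf 1[A=a]\,(Y_j-\hat\mu_j(a,X))}{e(a,X)}.$$
For any fixed $\hat\mu$ we have $\mathbb E[\psi_{ja}\mid X]=\mu_j(a,X)$, so $d_j$ has mean $D_j(\pi)$. Let $\hat D_j(\pi)$ and $\hat\sigma_j^2(\pi)$ be the empirical mean and variance of the summands, both with divisor $n$.

### 4.1 Finite-Sample Lower Bounds

The inverse propensity weighted (IPW) variant takes $\hat\mu=0$. Then $\psi_{ja}\in[0,1/c]$, so $d_j$ lies in an interval of length $R_j=(1+|1+w_j|)/c$. Put $\xi=\max_jR_j$. The bound for a member of a set of $k$ policies is
$$\hat C^{IPW}_j(\pi;k)=\hat D_j(\pi)-\hat\sigma_j(\pi)\sqrt{\frac{2L_k}{n}}-\frac{3R_jL_k}{n},\qquad L_k=\log\frac{3ks}{2\alpha'}.$$

**Lemma 1 (One Finite-Sample Bound).** For fixed $\pi,j,k$,
$$P\big(\hat C^{IPW}_j(\pi;k)>D_j(\pi)\big)\le\frac{\alpha'}{ks}.$$

### 4.2 Asymptotic Lower Bounds

The doubly robust (DR) variant splits the sample into a fixed number of folds, independently of the data. On each fold it uses a $\hat\mu$ fitted on the other folds. We assume only $\|\hat\mu\|_{P,2}=O_P(1)$, which follows from the assumption $\|\hat\mu-\mu\|_{P,2}=o_P(1)$ in [4]. For $\pi\in T\subseteq\Pi$, the bound is
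$$\hat C^{DR}_j(\pi;T)=\hat D_j(\pi)-\hat z_T\,\hat\sigma_j(\pi)/\sqrt n .$$
The sup-$t$ value $\hat z_T$ is the exact or simulated $(1-\alpha')$-quantile of the maximum of standard normal variables. These have the empirical correlations of the nonconstant summands indexed by $T\times\mathcal S$.

**Lemma 2 (One Asymptotic Bound).** Fix $T$, $\pi\in T$ and $j$ with $D_j(\pi)<0$. For any sequence of levels $\alpha'\le\alpha$, we have $P\big(\hat C_j^{DR}(\pi;T)>0\big)\to0$.

### 4.3 Algorithmic Stability and Moments

Two samples are *neighbors* if they differ in one observation.

**Definition 2 (Stability).** A function $F\ge0$ of the sample is $\theta$-*stable* if $F(O)\le e^\theta F(O')$ for all neighbors $O,O'$. A random set $\widehat\Pi\subseteq\Pi$ is $\theta$-stable if $P(\widehat\Pi=T\mid O)$ is $\theta$-stable for every $T$.

**Lemma 3 (Moments of a Stable Function).** If $F$ is $\theta$-stable and $r\ge1$, then $\|F\|_r\le e^{nr\theta^2/8}\,\mathbb EF$.

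## 5 Safe Policy Learning with SNPL

**Algorithm 1 (SNPL [4]).** The parameters are $B>0$, $\epsilon>0$ and an integer $1\le\eta\le|\Pi|$.

1. Draw independent Laplace variables $v\sim\mathrm{Lap}(2B\eta/\epsilon)$ and $\zeta_\pi\sim\mathrm{Lap}(4B\eta/\epsilon)$ for $\pi\ne\pi_0$.
2. Scan $\Pi\setminus\{\pi_0\}$ in a fixed order and compute the score $M(\pi)=\min_j\hat C_j(\pi)$. The IPW variant uses $k=\eta$ here. The DR variant takes $T$ to be $\pi$ together with the policies kept so far.
3. Keep $\pi$ if $M(\pi)+\zeta_\pi>v$, and stop once $\eta$ policies are kept. Call the kept set $\widehat\Pi$.
4. Recompute the bounds with $k=|\widehat\Pi|$ or $T=\widehat\Pi$. Among the kept policies whose bounds are all positive, return the one with the largest estimated goal value. If there is none, return $\pi_0$. Call the output $\hat\pi$.

**Remark 1 (Reading of the Source).** Step 2 follows Appendix B.1 of [4]. Step 4 uses level $\alpha'$, as the text of [4] prescribes, although one line of its pseudocode prints $\alpha$. We have corrected evident misprints in the formulas for the bounds. Our $R_j$ equals the source's $(2+w_j)/c$ when $w_j\ge-1$. When $w_j<-1$, every policy meets the guardrail and the source's formula is not a valid range.

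The source's function $t(n,\xi)$ simplifies to $6\xi^2/(n(n-1))$. With $\bar z=\Phi^{-1}(1-\alpha'/(\eta s))$, its constants are therefore
$$B_{\rm finite}=\frac{2\xi}n+\xi\sqrt{\frac{12\log(3/\alpha')}{n(n-1)}},\qquad B_{\rm asymp}=\frac{4\xi}n+2\xi\bar z\sqrt{\frac6{n(n-1)}}.$$

**Sensitivity of the Scores.** Suppose one summand changes by at most $\rho$. Then $\hat D_j$ changes by at most $\rho/n$. Also $\sqrt n\,\hat\sigma_j$ changes by at most $\rho$, because it is the norm of an orthogonal projection of the vector of summands. So, for constant $z\ge0$, the quantity $\hat D_j-z\hat\sigma_j/\sqrt n$ changes by at most
$$\Delta=(1+z)\rho/n.\tag{2}$$
Subtracting constants and minimizing over $j$ preserves this bound. For the IPW scores, $\rho=\xi$ and $z=\sqrt{2L_\eta}$.

**Lemma 4 (Stability of One Inclusion).** Suppose each score depends only on the sample and changes by at most $\Delta$ between neighbors. Let $\theta=\epsilon\Delta/(B\eta)$. Then
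$$F_{\pi,k}(O)=P\big(\pi\in\widehat\Pi,\ |\widehat\Pi|\le k\ \big|\ O\big)$$
is $\theta$-stable for all $\pi$ and $k$. The set $\widehat\Pi$ is $\eta\theta$-stable.

**Theorem 1 (Safety and Stability of SNPL).** Let $\epsilon>0$ and $1\le\eta\le|\Pi|$.

**(a)** The IPW variant is $(\mathcal S,\alpha,w)$-safe for every $B\ge B_{\rm finite}$.

**(b)** The DR variant is asymptotically safe for every $B>0$. Its probability of returning an unsafe policy tends to zero, even if $B,\epsilon,\eta$ vary with $n$.

**(c)** IPW pruning is $\epsilon$-stable for every $B\ge(1+\sqrt{2L_\eta})\xi/n$. This includes every $B\ge B_{\rm finite}$ when $\eta s\le2(3/\alpha')^5$.

**(d)** DR pruning is $\epsilon$-stable for every $B\ge B_{\rm asymp}$, provided Step 2 uses a fixed $[0,1]$-valued $\hat\mu$ and a constant critical value in $[0,\bar z]$.

Parts (a) and (b) contain the safety claims of [4, Theorem 1]. Parts (c) and (d) correct its stability claims. At $\alpha=0.1$, the condition in (c) holds whenever $\eta s\le4.8\times10^7$. The conditions in (d) make explicit what the source's sensitivity argument treats as fixed.

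## 6 Limits of the Stability Claims

**Proposition 1 (Counterexamples).** Under the assumptions of [4], pruning can fail to be $\epsilon$-stable in each of the following cases:

1. the IPW variant with $B=B_{\rm finite}$ and sufficiently many guardrails;
2. the DR variant with $B=B_{\rm asymp}$ and the sup-$t$ value, even when $\hat\mu=\mu$;
3. the DR variant with $B=B_{\rm asymp}$ and a cross-fitted $\hat\mu$, even when the critical value is constant.

By Theorem 1(a) and (b), the safety guarantees hold in all three cases.

## 7 Conclusions

The safety of SNPL can be proved one policy at a time, without joint coverage or stability of the pruned set. In finite samples, it is enough that individual inclusion probabilities are stable. Asymptotic safety, as defined in [4], fixes the distribution and the policy class, and so follows from consistency. A guarantee uniform over distributions would be a different statement, which neither that theorem nor ours makes for the DR variant.

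## A Proofs

We use two classical facts.

- **Hoeffding's lemma** [9]. If $Z$ has mean zero and lies in an interval of length $\theta$, then $\mathbb Ee^{rZ}\le e^{r^2\theta^2/8}$.
- **Bernstein's inequality**, in the form of [12, Theorem 3]. For i.i.d. $Z_i\in[0,1]$ with variance $\sigma^2$ and any $x>0$, with probability at least $1-e^{-x}$ we have $\bar Z-\mathbb EZ\le\sigma\sqrt{2x/n}+x/(3n)$.

**Proof of Lemma 1.** Rescale the summands to $Z_i\in[0,1]$, so that $\sigma\le\frac12$. Put $x=L_k>\log\frac32$ and $\tau=\frac43\sqrt{2x}>1.2$. We must show
$$P\big(\bar Z-\mathbb EZ>\hat\sigma\sqrt{2x/n}+3x/n\big)\le\tfrac32e^{-x}.$$
If this event occurs while Bernstein's bound holds, then $\sqrt n(\sigma-\hat\sigma)>\tau$. It suffices to bound the probability of the latter event by $\frac12e^{-x}$.

That event forces $n\ge6$, and hence $(\sqrt n-\sqrt{n-1})\sigma<0.11<\tau/10$. Writing $W=n\hat\sigma^2/(n-1)$, it therefore implies
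$$\sqrt W<y:=\sigma-0.9\,\tau/\sqrt{n-1}.$$
We may assume $y>0$.

Let $m=\lfloor n/2\rfloor$. Then $2mW$ is the average of $\sum_{i\le m}(Z_{2i}-Z_{2i-1})^2$ over all orderings of the sample. The terms of this sum are independent, lie in $[0,1]$, and have mean $2\sigma^2$. For $\lambda>0$ and $t\in[0,1]$, convexity gives $e^{-\lambda t}\le1-\lambda t/(1+\lambda)$. So, by Jensen's inequality,
$$\mathbb Ee^{-2m\lambda W}\le e^{-2m\sigma^2\lambda/(1+\lambda)}.$$
Markov's inequality with $\lambda=\sigma/y-1$ now yields
$$P(\sqrt W<y)\le e^{-2m(\sigma-y)^2}\le e^{-0.81\tau^2}=e^{-2.88x}\le\tfrac12e^{-x},$$
where the last step uses $(2/3)^{1.88}<\frac12$. ∎

**Proof of Lemma 2.** Given the other folds, the summands in one fold are i.i.d. with mean $D_j(\pi)$. Their second moment is $O_P(1)$, since $e(a,x)\ge c$. Applying the inequalities of Chebyshev and Markov conditionally on each fold gives $\hat D_j(\pi)\to D_j(\pi)$ in probability and $\hat\sigma_j(\pi)=O_P(1)$.

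A maximum is at least any one of its coordinates, so the exact quantile satisfies $\hat z_T\ge\Phi^{-1}(1-\alpha)$. A simulated quantile is at most $-t$ only if a fraction at least $1-\alpha$ of the simulated maxima are. By Markov's inequality, this has probability at most $\Phi(-t)/(1-\alpha)$. In either case $\hat C^{DR}_j(\pi;T)\le D_j(\pi)+o_P(1)$. ∎

**Proof of Lemma 3.** If $F$ vanishes at one sample, stability makes it vanish at all of them. Otherwise $f=\log F$ changes by at most $\theta$ between neighbors. By independence, each increment of the martingale $\mathbb E[f\mid O_1,\dots,O_i]$ lies, given the past, in an interval of length $\theta$. Applying Hoeffding's lemma $n$ times and then Jensen's inequality,
$$\|F\|_r=(\mathbb Ee^{rf})^{1/r}\le e^{nr\theta^2/8}\,e^{\mathbb Ef}\le e^{nr\theta^2/8}\,\mathbb EF.\qquad∎$$

**Proof of Lemma 4.** Let $Q=\{\pi\neq\pi_0:M(\pi)+\zeta_\pi>v\}$. Then $\widehat\Pi$ consists of the first $\min(\eta,|Q|)$ members of $Q$.

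Fix a set $T$. Pass to a neighboring sample, raise $v$ by $\Delta$, and raise $\zeta_\pi$ by $2\Delta$ for each $\pi\in T$. The margin $M(\pi)+\zeta_\pi-v$ cannot decrease for $\pi\in T$ and cannot increase for $\pi\notin T$. Thus, if $T\subseteq Q$, the new set $Q'$ satisfies
$$T\subseteq Q'\subseteq Q.$$
This translation changes the joint density of the noise by a factor of at most $e^{(1+|T|)\theta/2}$.

With $T=\{\pi\}$, the translation maps the event $\{\pi\in\widehat\Pi,\ |\widehat\Pi|\le k\}$ into the same event for the neighbor, and the factor is $e^\theta$. With any $|T|\le\eta$, it does the same for $\{\widehat\Pi=T\}$, and the factor is at most $e^{\eta\theta}$. ∎

**Proof of Theorem 1.** *Part (a).* Write
$$\beta=\frac{\alpha'}s,\qquad u=\epsilon\sqrt{\frac n2},\qquad\Lambda=\log\frac2{\alpha'},\qquad H=\log\frac{2\eta^2}\beta,\qquad r=\frac{4\eta\sqrt\Lambda}u.$$
By (1), $\Lambda\ge\ell+u\sqrt\ell+u^2$, where $\ell=\log(2/\alpha)$. Hence $u\le\sqrt\Lambda$ and $r>1$. Moreover $\Lambda-u\sqrt\Lambda\ge\ell$. This is immediate if $\sqrt\Lambda\le\sqrt\ell+u$, and otherwise both factors of $\sqrt\Lambda\,(\sqrt\Lambda-u)$ exceed $\sqrt\ell$. Equivalently,
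$$\alpha'e^{u\sqrt\Lambda}\le\alpha.\tag{3}$$

We have $B\ge2(1+\sqrt{2\Lambda})\xi/n$. Since $L_\eta\le H$, (2) gives $\Delta\le(1+\sqrt{2H})\xi/n$. As $H\ge\Lambda$, it follows that $\Delta/B\le\frac12\sqrt{H/\Lambda}$, which says that $n\theta^2/8\le H/r^2$ in Lemma 4. Lemma 3 then gives
$$\|F_{\pi,k}\|_r\le e^{H/r}\,\mathbb EF_{\pi,k}.\tag{4}$$

Fix an unsafe $\pi$ and one guardrail $j$ with $D_j(\pi)<0$. Let $N$ be the largest $k\le\eta$ with $\hat C_j^{IPW}(\pi;k)>0$, or $0$ if there is none. Put $p_k=P(N=k)$. The bounds decrease in $k$, so Lemma 1 gives $\sum_{k\ge m}p_k\le\beta/m$ for $1\le m\le\eta$. By concavity,
$$\sum_{k=m}^\eta p_k^{1-1/r}\le\eta^{1/r}\Big(\frac\beta m\Big)^{1-1/r}\le e^{H/r}\frac\beta m.\tag{5}$$

The algorithm returns $\pi$ only if $\pi\in\widehat\Pi$ and $|\widehat\Pi|\le N$. By Hölder's inequality, (4) and (5),
$$
\begin{aligned}
P(\hat\pi=\pi)&\le\sum_{k=1}^\eta\mathbb E\big[F_{\pi,k}\,\mathbf 1[N=k]\big]\le e^{H/r}\sum_{k=1}^\eta p_k^{1-1/r}\,\mathbb EF_{\pi,k}\\
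&=e^{H/r}\,\mathbb E\Big[\mathbf 1[\pi\in\widehat\Pi]\sum_{k=|\widehat\Pi|}^\eta p_k^{1-1/r}\Big]\le\beta e^{2H/r}\,\mathbb E\,\frac{\mathbf 1[\pi\in\widehat\Pi]}{\max(1,|\widehat\Pi|)}.
\end{aligned}
$$
The last fractions sum over $\pi$ to at most one. Therefore $P(\hat\pi\text{ is unsafe})\le\beta e^{2H/r}$.

Finally, $\log\eta\le(\eta-1)\log2\le(\eta-1)\Lambda$, so $H=\Lambda+\log s+2\log\eta\le2\eta(\Lambda+\log s)$. Since $u\le\sqrt\Lambda$, this gives $2H/r\le u\sqrt\Lambda+\log s$. By (3), $\beta e^{2H/r}\le\alpha$.

*Part (b).* An unsafe output requires $\hat C_j^{DR}(\pi;T)>0$ for one of the finitely many triples $(\pi,j,T)$ with $\pi\in T$ and $D_j(\pi)<0$. By Lemma 2, each of these events has probability tending to zero.

*Parts (c) and (d).* By Lemma 4, $\widehat\Pi$ is $\epsilon$-stable whenever $B\ge\Delta$. For IPW, (2) gives $\Delta=(1+\sqrt{2L_\eta})\xi/n$. If $\eta s\le2(3/\alpha')^5$, then $L_\eta\le6\log(3/\alpha')$, so $\Delta\le B_{\rm finite}$. In (d), $|\psi_{ja}|\le1/c$, so $|d_j|\le\xi$. Then (2) gives $\Delta\le2(1+\bar z)\xi/n\le B_{\rm asymp}$. ∎

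## B Details of the Counterexamples

This appendix is not used in the proof of Theorem 1.

**Proof of Proposition 1.** Take two treatments with propensities $c=\frac12$, no covariates, and $w=0$, so that $\xi=4$. Let the outcomes be uniform on $[0,1]$, independent of each other and of $A$. The baseline always assigns treatment 2. The only other policy always assigns treatment 1, and $\eta=1$.

Put $b=4B/\epsilon$. A candidate with score $M$ is kept with probability $G(-M/b)$, where $G$ is the continuous, strictly decreasing tail function of $\mathrm{Lap}(1)-\mathrm{Lap}(\frac12)$. Convolution gives
$$G(t)=\tfrac23e^{-t}-\tfrac16e^{-2t}\qquad(t\ge0).$$

*Case 1.* Fix $n,\alpha,\epsilon$. Let $O$ have all treatments and outcomes equal to 1, and let $O'$ change the first treatment to 2. Every IPW summand equals $2$, except that the first becomes $-2$ in $O'$. The two scores satisfy
$$M=2-\frac{12L_1}n,\qquad M-M'=\frac4n+\frac{4\sqrt{n-1}}n\sqrt{\frac{2L_1}n}.$$
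As $s\to\infty$, $L_1\to\infty$ while $b$ stays fixed. Eventually $M<0$, and the ratio of the two probabilities of keeping the candidate is at least $\frac34e^{(M-M')/b}$. This is unbounded.

For the remaining cases, take $\alpha<\frac12$, $\epsilon=n^{-1/2}$, $n$ even, and exact quantiles. Then $\alpha'$ is constant, $\sqrt n\,b\to b_0\in(0,\infty)$, and $e^\epsilon\to1$. It suffices to find neighbors on which the probabilities of keeping the candidate have different limits. We use samples in which all treatments equal 1. With $\hat\mu=\mu=\frac12$, the summands $2Y_j-1$ can then take any values in $[-1,1]$.

*Case 2.* Let $s=2$. In $O$, give observation $i$ the summands $(-1)^i$ and $(-1)^i/n$. In $O'$, change the second summand of the first observation to 1.

On both samples, the first guardrail has bound $-\hat z/\sqrt n$ and the second has bound $O(1/n)$. On $O$ the empirical correlation is 1. On $O'$ it tends to 0, because the covariance is $-n^{-2}$ and $\hat\sigma_2\sim n^{-1/2}$. Thus $\sqrt nM\to-z_1$ and $\sqrt nM'\to-z_2$, where
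$$0<z_1=\Phi^{-1}(1-\alpha')<z_2=\Phi^{-1}\big(\sqrt{1-\alpha'}\big).$$
The limits $G(z_1/b_0)$ and $G(z_2/b_0)$ differ.

*Case 3.* Let $s=1$, so the critical value is the constant $\bar z$, and use two equal folds. The learner returns $\mu$, except that it sets $\hat\mu(2,\cdot)=1$ if some training outcome equals 1. It is bounded and equals $\mu$ almost surely.

Let $O$ have all outcomes equal to $\frac12$, and let $O'$ change the first outcome to 1. Then $M=0$. In $O'$, every summand in the other fold becomes $-\frac12$, so $M'\le\frac1n-\frac14$. The two probabilities tend to $\frac12$ and $0$. ∎
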